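# A Critical Terminal Time for Worst-Case Error Bounds in Time-Limited Balanced Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-limited balanced truncation (TLBT) reduces a linear system of order $n$ on an interval $[0,T]$. The $\mathcal H_2$-type error bound of Redmann and Kürschner contains a remainder that is regarded as negligible for sufficiently large $T$. We determine how large $T$ must be in the worst case over all systems with a given stable spectrum. Let $\alpha$ be the decay rate and $\tau$ the peak group delay of the spectrum. For a real spectrum, $\tau$ is twice the sum of all time constants. Fix $0<\delta<1$ and let $\alpha\tau$ be large, and large compared with $\log n$ if the spectrum is not real. For $T\ge(1+\delta)\tau$, the remainder is negligible and the twice-the-tail bound holds up to a factor close to one. For $T\le(1-\delta)\tau$, there is a single-input single-output system with the given spectrum whose first-order TLBT error exceeds the sum of all time-limited singular values by a factor exponential in $\alpha\tau$. Among all systems with decay rate at least $\alpha$, the transition occurs at $\alpha T=2n+(1+o(1))(\frac12n\log^2n)^{1/3}$.

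## 1 Introduction

Consider a real, minimal system of order $n\ge2$,
$$\dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\quad y(t)=Cx(t),$$
with $A$ Hurwitz. Its Gramians on $[0,T]$ are
$$P_T=\int_0^Te^{At}BB^\top e^{A^\top t}dt,\qquad Q_T=\int_0^Te^{A^\top t}C^\top Ce^{At}dt.$$
With $F=e^{AT}B$ and $G=Ce^{AT}$, they satisfy
$$AP_T+P_TA^\top=FF^\top-BB^\top,\qquad A^\top Q_T+Q_TA=G^\top G-C^\top C.\tag{1}$$
Balanced truncation (BT) [5] works with $T=\infty$. Its $L^2$ error gain is at most twice the sum of the truncated Hankel singular values $\sigma_{\infty,j}$ [3].

TLBT, due to Gawronski and Juang [2], works with $T<\infty$. One chooses coordinates in which $P_T=Q_T=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n$, and partitions all matrices after the first $r<n$ states. The reduced system is $(A_{11},B_1,C_1)$, with output $y_r$. We write $s_r=\sum_{j>r}\sigma_j$, so that $s_0$ is the sum of all time-limited singular values.

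Redmann and Kürschner [7, Theorems 2.2 and 2.3] proved that
$$\max_{t\le T}\|y(t)-y_r(t)\|_2\le\epsilon\|u\|_{L^2_T},\qquad \epsilon^2:=\int_0^T\|Ce^{At}B-C_1e^{A_{11}t}B_1\|_F^2dt=L_T-D_T+R_T,\tag{2}$$
where, in balanced coordinates,
$$\begin{aligned}L_T&=\operatorname{tr}\big(\Sigma_2(B_2B_2^\top+2P_{M,2}A_{21}^\top)\big),\qquad D_T=\|\Sigma_1^{1/2}(F_1-e^{A_{11}T}B_1)\|_F^2,\\ R_T&=\operatorname{tr}(G_1^\top G_1P_r)-2\operatorname{tr}(G_1^\top GP_M)+\operatorname{tr}(F_1F_1^\top\Sigma_1).\end{aligned}$$
Here $P_r=\int_0^Te^{A_{11}t}B_1B_1^\top e^{A_{11}^\top t}dt$, and $P_{M,2}$ is the lower block of $P_M=\int_0^Te^{At}BB_1^\top e^{A_{11}^\top t}dt$. The spectral assumptions in [7] make these integrals the unique solutions of two matrix equations. The integrals solve those equations in any case, so (2) holds without the assumptions.

The term $L_T$ has the same form as the $\mathcal H_2$ bound for BT. It is argued in [7] that $R_T$ can be dropped when $T$ is large relative to the decay rate of the system, and that $r$ can then be selected from the $\sigma_j$. Redmann [6] later proved an $L^2_T$ bound, which implies
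$$\|y-y_r\|_{L^2_T}\le2e^{\kappa T/2}s_r\|u\|_{L^2_T},\qquad\kappa:=\max\{\operatorname{tr}(F^\top P_T^{-1}F),\operatorname{tr}(GQ_T^{-1}G^\top)\}.\tag{3}$$
For a fixed system, $\kappa T\to0$ as $T\to\infty$. Neither paper quantifies the required terminal time. Kürschner [4, Section 3.1] estimates $P_\infty-P_T$ through the eigenvectors of $A$. We are not aware of a lower bound on the required time.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with multiplicity, and let $a_j=-\operatorname{Re}\lambda_j$. We define
$$\alpha=\min_ja_j,\qquad d(\omega)=\sum_{j=1}^n\frac{2a_j}{|i\omega-\lambda_j|^2},\qquad\tau=\max_{\omega\in\mathbb R}d(\omega),\qquad\nu=\alpha\tau\in[2,2n].$$
The function $d$ is the group delay of the all-pass function $\Theta(s)=\prod_j(s+\bar\lambda_j)/(s-\lambda_j)$. For a real spectrum, $\tau=2\sum_j1/a_j$. In approximation theory, this sum bounds the zeros of Müntz–Legendre functions [8]. Also related is an inequality of Erdélyi [1, Theorem 3.1], which implies $P_T\succeq(1-o(1))P_\infty$ for $\alpha T\ge9n/2$ as $n\to\infty$.

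This paper shows that $\tau$ is the critical terminal time in the worst case, provided that $\nu$ is large, and large compared with $\log n$ for non-real spectra. Section 2 bounds $R_T$ and the error above $\tau$. Section 3 contains the main result: below $\tau$, every such spectrum admits a system for which TLBT with $r=1$ fails exponentially. Section 4 locates the transition to second order when only $n$ and a lower bound on the decay rate are given.

## 2 Error Bounds above the Critical Terminal Time

We work in balanced coordinates and set $\Delta(t)=e^{At}B-\left[\begin{smallmatrix}e^{A_{11}t}B_1\\0\end{smallmatrix}\right]$. Since
$$\operatorname{tr}(G\Sigma G^\top)=\int_T^{2T}\|Ce^{At}B\|_F^2dt=\operatorname{tr}(F^\top\Sigma F),$$
expanding the square gives
$$R_T=\int_0^T\|G\Delta(t)\|_F^2dt-\operatorname{tr}(F_2^\top\Sigma_2F_2).\tag{4}$$
To estimate this expression, we follow the energy argument of [6] and keep the state error in place of the output error.

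**Lemma 2.1.** *It holds that $|R_T|\le4\kappa e^{\kappa T}s_r^2$.*

*Proof.* Let $x^{(j)}$ be the state of the truncation of order $j$, padded with zeros. Fix $j$ and restrict all matrices to the first $j$ states, which preserves (1). The functions $x_\pm=x^{(j)}\pm x^{(j-1)}$ have the same $j$th entry and satisfy
$$\dot x_-=Ax_-+\zeta e_j,\qquad\dot x_+=Ax_++2Bu-\zeta e_j$$
for a scalar function $\zeta$. In the derivative of $V=x_-^\top\Sigma x_-+\sigma_j^2x_+^\top\Sigma^{-1}x_+$, the terms with $\zeta$ cancel. By (1),
$$\begin{aligned}\dot V&\le\|Gx_-\|^2+\sigma_j^2\big(\|F^\top\Sigma^{-1}x_+\|^2-\|B^\top\Sigma^{-1}x_+\|^2+4x_+^\top\Sigma^{-1}Bu\big)\\&\le\kappa V+4\sigma_j^2\|u\|^2.\end{aligned}$$
Gronwall's lemma and summation over $j>r$ yield
$$\|\Sigma^{1/2}(x(T)-x^{(r)}(T))\|\le2e^{\kappa T/2}s_r\|u\|_{L^2_T}$$
for all $u$. Equivalently, $\int_0^T\Delta\Delta^\top dt\preceq4e^{\kappa T}s_r^2\Sigma^{-1}$. Hence the integral in (4) lies in $[0,4\kappa e^{\kappa T}s_r^2]$. The trace in (4) lies in $[0,\kappa\sigma_{r+1}^2]$. ∎

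Both our upper and our lower bounds depend on the growth of $\Theta$ in the left half-plane. For $\eta>0$ and $\varrho_j=|i\omega-\lambda_j|$, a direct calculation gives
$$\log|\Theta(-\eta+i\omega)|=\sum_j\operatorname{artanh}\frac{2\eta a_j}{\varrho_j^2+\eta^2}.\tag{5}$$

**Lemma 2.2.** *Let $\omega_0\ge0$ maximize $d$, and let $s=-\eta+i\omega$ with $\eta>0$.*

1. *If $\eta<\min_j\varrho_j$, then $\log|\Theta(s)|\le\sum_j2a_j\eta/(\varrho_j^2-\eta^2)$.*
2. *If $\eta<\alpha$, then $\log|\Theta(s)|\le d(\omega)\,\alpha\operatorname{artanh}(\eta/\alpha)$.*
3. *In all cases, $\log|\Theta(s)|\ge\eta\tau\,\dfrac{1-(\omega-\omega_0)^2/\alpha^2}{1+\eta^2/\alpha^2}$.*

*Proof.* By convexity, $\operatorname{artanh}(cx)\le c\operatorname{artanh}x$ for $0\le c\le1$ and $0\le x<1$. If $\eta<\varrho_j$, the choice $c=a_j/\varrho_j$ bounds the $j$th term of (5) by $(2a_j/\varrho_j)\operatorname{artanh}(\eta/\varrho_j)$. Part 1 follows from $\operatorname{artanh}x\le x/(1-x^2)$. Part 2 follows by using convexity again with $c=\alpha/\varrho_j$.

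For part 3, $\operatorname{artanh}x\ge x$ shows that (5) is at least $\eta d(\omega)/(1+\eta^2/\alpha^2)$. Termwise differentiation gives $d''\ge-2d/\alpha^2\ge-2\tau/\alpha^2$. Since $d'(\omega_0)=0$, Taylor's formula completes the proof. ∎

We now estimate $\kappa$. Choose coordinates with $P_\infty=I$, so that $A+A^\top=-BB^\top$. Then $k(t)=\|e^{At}B\|_F^2$ is nonincreasing. If $\int_T^\infty k<1$, we have
$$P_T\succeq\Big(1-\int_T^\infty k\Big)P_\infty,\qquad\operatorname{tr}(F^\top P_T^{-1}F)\le\frac{k(T)}{1-\int_T^\infty k}.\tag{6}$$
For $\operatorname{Re}s=-\eta<0$, it holds that
$$(\bar sI+A)(\bar sI+A)^*=(sI-A)(sI-A)^*+2\eta BB^\top.$$
We take determinants and use $\det(I+W)\ge1+\operatorname{tr}W$ for $W\succeq0$. Off the spectrum, this gives
$$2\eta\|(sI-A)^{-1}B\|_F^2\le|\Theta(s)|^2-1.\tag{7}$$
Let $\eta<\alpha$ and $b\ge2\alpha\operatorname{artanh}(\eta/\alpha)$. Monotonicity of $k$, Plancherel's theorem, (7) and Lemma 2.2(2) imply
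$$k(t)(e^{2\eta t}-1)\le2\eta\int_0^\infty e^{2\eta s}k(s)\,ds\le\frac1{2\pi}\int_{\mathbb R}\big(e^{b\,d(\omega)}-1\big)d\omega.\tag{8}$$
The same estimates hold for the dual pair $(A^\top,C^\top)$.

**Theorem 2.3.** *Let $T=(1+\delta)\tau$ with $\delta>0$. Set $N=\nu$ if the spectrum is real and $N=n$ otherwise. Assume that*
$$q:=(1+\delta)N\exp\Big(-\frac{\nu\delta^{3/2}}{2\sqrt{2+\delta}}\Big)\le\frac12.$$
*Then, for any number of inputs and outputs and all $r$, $u$ and $j$,*
$$T|R_T|\le11q\,s_r^2,\qquad\|y-y_r\|_{L^2_T}\le2(1+q)s_r\|u\|_{L^2_T},\qquad1-\frac q2\le\frac{\sigma_j}{\sigma_{\infty,j}}\le1.$$

*Proof.* Put $\eta=\alpha\sqrt{\delta/(2+\delta)}$ and $\tau'=\tau/(1-\eta^2/\alpha^2)=(1+\delta/2)\tau$. With $x_t=\eta(t-\tau')$, we have $q=(1+\delta)Ne^{-x_T}$, and $q\le\frac12$ forces $x_T>1$. We claim that
$$k(t)\le\frac N\tau e^{-x_t},\qquad t\ge T.\tag{9}$$
For a general spectrum, take $b=2\eta\tau'/\tau$ in (8). Convexity gives $e^{bd}-1\le(d/\tau)(e^{b\tau}-1)$, and $\int_{\mathbb R}d=2\pi n$. Hence $k(t)\le(n/\tau)e^{-2x_t}$.

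For a real spectrum, write $e^{At}B$ as the Cauchy integral over the hyperbola $s=-\eta_\omega+i\omega$, where $\eta_\omega=\sqrt{\eta^2+\omega^2}$. The spectrum lies to its left, and $\varrho_j^2-\eta_\omega^2=a_j^2-\eta^2>0$. Lemma 2.2(1) gives $|\Theta(s)|\le e^{\eta_\omega\tau'}$. Using (7), $|ds|\le\sqrt2\,d\omega$ and $\eta_\omega\ge(\eta+|\omega|)/\sqrt2$, we find
$$\sqrt{k(t)}\le\frac1{2\pi\sqrt\eta}\int_{\mathbb R}e^{-\eta_\omega(t-\tau')}d\omega\le\frac{\sqrt{2\eta}}{\pi x_t}e^{-x_t/\sqrt2}.$$
Thus $k(t)\le\alpha e^{-x_t}$, and (9) holds in both cases.

It follows that $Tk(T)\le q$ and $\int_T^\infty k\le N\delta e^{-x_T}/(2x_T)\le q/2$. By (6) and its dual, $\kappa T\le4q/3$. Lemma 2.1 and (3) now give the first two assertions. The third follows from (6), its dual, and $P_T\preceq P_\infty$, $Q_T\preceq Q_\infty$. ∎

## 3 Lower Bounds below the Critical Terminal Time

We first specify what our examples achieve.

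**Definition 3.1.** TLBT *fails by the factor $K$* for a minimal single-input single-output (SISO) system if $\sigma_1>\sigma_2$ and, for $r=1$ and $u\equiv1$,
$$\min\big\{\|y-y_r\|_{L^2_T},\ \sqrt T\,|y(T)-y_r(T)|\big\}\ge Ks_0\|u\|_{L^2_T},\qquad K|L_T|\le\epsilon^2\le R_T.$$

In this situation, (2) gives $TR_T\ge T\epsilon^2\ge K^2s_0^2$. Moreover, the expression obtained by dropping $R_T$ from (2) is at most $\epsilon^2/K$. The definition and the number $\nu$ are invariant under the change of time unit
$$(A,B,C,T)\mapsto(A/\gamma,B/\gamma,C,\gamma T),\qquad\gamma>0.\tag{10}$$

Throughout this section, $(A,B)$ is a controllable single-input pair with $A$ Hurwitz, and $\mathcal V=\{Ce^{At}B:C\in\mathbb R^{1\times n}\}$. This space consists of all real functions whose Laplace transform is strictly proper with denominator $\det(sI-A)$.

For $f\in C^1[0,2T]$, let $H_f$ be the integral operator on $L^2(0,T)$ with kernel $f(t+s)$. Given a frequency $\omega\ge1$, we use the norm
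$$|||f|||=\|H_f\|+\omega^{-1}\|H_{f'}\|+\|f\|_{L^2(0,2T)}+T^{-1}\|H_f\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. Taking real or imaginary parts does not increase it.

**Lemma 3.2.** *Let $f\in C^1[0,2T]$ be given by $f(t)=e^{(\beta+i\omega)t}\int_{\mathbb R}m(\zeta)e^{i\zeta t}d\zeta$, where $0\le\beta\le4$ and $|m(\zeta)|\le(1+\zeta^2)^{-1}$. Then $|||f|||=O(e^{2\beta T})$ with an absolute constant.*

*Proof.* The exponential prefactor costs at most $e^{2\beta T}$ in each term. Plancherel's theorem bounds the first and third terms through $\|m\|_\infty$ and $\|m\|_2$. For the second term, $m$ is replaced by $(\beta+i\omega+i\zeta)m\in L^2$, which is bounded by $6\omega$. For the last term, note that the kernel $e^{i\zeta(t+s)}$ has nuclear norm $T$ and that $\|m\|_1\le\pi$. ∎

Our examples are perturbations of a second-order all-pass system. Let $\Omega=\sqrt{1+\omega^2}$ and
$$v(t)=\frac{2\Omega}\omega e^{-t}\sin\omega t,\qquad w=\frac{v'}\Omega.$$
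Then $w'=-\Omega v-2w$, $v(0)=0$, $w(0)=2$ and $|v|,|w|\le3e^{-t}$. The two functions are orthonormal in $L^2(0,\infty)$, and
$$\begin{aligned}-2w(t+s)&=v(t)v(s)-w(t)w(s),\\2v(t+s)&=v(t)w(s)+w(t)v(s)+\tfrac2\Omega v(t)v(s).\end{aligned}\tag{11}$$
In each identity, both sides solve the same second-order equation in $s$ with the same initial data.

The point is that $v$ vanishes at $0$. A small contribution to the impulse response after time $T$ can therefore make the perturbed eigenfunction larger at $T$ than at $0$. By (1), this produces an unstable reduced system.

**Lemma 3.3.** *For every $M\ge1$, there are $c_M,\ell_M>0$ with the following property. Let $\omega\ge1$ and $g,\tilde v,\tilde w\in\mathcal V$. Suppose that $\rho:=\int_0^Tg(T+t)v(t)\,dt>0$ and*

- *(a) $|||g|||\le M$ and $\|g\|_{L^2(T,2T)}\le M\rho$,*
- *(b) $|||\tilde v-v|||+|||\tilde w-w|||\le\rho/\ell_M$,*
- *(c) $\rho^2T\ge\ell_M\log(2+T)$.*

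*Then there is a $C$ such that $(A,B,C)$ is minimal and TLBT fails by the factor $\exp(c_M\rho^2T)$.*

*Proof.* Implied constants depend only on $M$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(0,T)$. We first choose $\theta>0$ small in terms of $M$, and then $\ell_M\ge\theta^{-2}$ large in terms of $M$ and $\theta$. By (a), $\rho\le M$. By (c), $T$ is large and $\rho\ge T^{-1/2}$, so we may assume $e^{-T}\le\theta^2\rho$. For $|\chi|\le6M$, consider
$$h=-2\tilde w+\theta(g+\chi\tilde v)\in\mathcal V,\qquad f=g+\chi v.$$
By (11), $|||v|||$ and $|||w|||$ are $O(1)$. By (b),
$$|||h+2w-\theta f|||=O(\theta^2\rho),\qquad\|h-\theta g\|_{L^2(T,2T)}=O(\theta^2\rho).\tag{12}$$

*Step 1: boundary values of the eigenfunctions.* On $[0,T]$, the functions $v,w$ are orthonormal up to $O(e^{-2T})$. By (11) and (12), the self-adjoint operator $H_h$ has simple eigenvalues $\mu_\pm=\pm1+O(\theta)$, and all its other eigenvalues are $O(\theta)$. The unit eigenfunctions for $\mu_+$ and $\mu_-$ satisfy $\phi=v+O(\theta)$ and $\psi=w+O(\theta)$ in $L^2(0,T)$. The eigenvalue equation shows that they are smooth and that their boundary values depend continuously on $h\in\mathcal V$.

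Testing $H_h\phi=\mu_+\phi$ with $w$ gives
$$2\langle\phi,w\rangle=\theta\langle H_fv,w\rangle+O(\theta^2).$$
By (11), $\langle H_vv,w\rangle=\frac12+O(\theta^2)$. Evaluating the eigenvalue equation at $0$ and at $T$, and using (a) and (12), we obtain
$$\begin{aligned}\mu_+\phi(0)&=\langle h,\phi\rangle=\theta\big(\tfrac\chi2+\langle g,v\rangle-\langle H_gv,w\rangle\big)+O(\theta^2),\\\mu_+\phi(T)&=\langle h(T+\cdot),\phi\rangle=\theta\rho\,(1+O(\theta)).\end{aligned}$$
Since $|\langle g,v\rangle-\langle H_gv,w\rangle|\le M$, the quantity $2\phi(0)-\phi(T)$ has opposite signs at $\chi=\pm6M$. We fix $\chi$ such that
$$\phi(T)=2\phi(0)=\theta\rho\,(1+O(\theta)).\tag{13}$$
The same evaluations for $\psi$ give $\psi(0)=2+O(\theta)$ and $\psi(T)=O(\theta)$.

*Step 2: TLBT retains $\phi$.* We have $\mu_+\phi'=H_{h'}\phi$ and $\mu_-\psi'=H_{h'}\psi$. Integrating $(\phi\psi)'$ yields
$$\Big(\frac1{\mu_+}+\frac1{\mu_-}\Big)\langle H_{h'}\phi,\psi\rangle=\phi(0)\big(2\psi(T)-\psi(0)\big)<0.$$
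From $-2w'=2\Omega v+4w$, (11) and (12), we get $\langle H_{h'}\phi,\psi\rangle=\Omega(1+O(\theta))>0$. Hence $\mu_+>|\mu_-|$.

*Step 3: the reduced system.* Take a minimal, time-limited balanced realization of $h$. The entries of $Ce^{At}\Sigma^{-1/2}$ and those of $\Sigma^{-1/2}e^{At}B$ are orthonormal systems and form a singular value decomposition of $H_h$. Thus $\sigma_1=\mu_+>\sigma_2$ and $s_0=\|H_h\|_*=O(T)$. Up to a common sign,
$$B_1=C_1=\sqrt{\sigma_1}\,\phi(0),\qquad F_1=G_1=\sqrt{\sigma_1}\,\phi(T).$$
By (1) and (13),
$$a:=A_{11}=\tfrac12\big(\phi(T)^2-\phi(0)^2\big)=\tfrac32\phi(0)^2\in[\theta^2\rho^2/3,\,1].$$
The reduced impulse response is $h_r(t)=\frac23\sigma_1ae^{at}$. Put $K=e^{aT/2}$. By (c), we may assume $K\ge T^3$ and $aT\ge1$.

For $u\equiv1$, we have $y_r(t)=\frac23\sigma_1(e^{at}-1)$, whereas $|y(t)|\le\sqrt T\|h\|_{L^2_T}=O(\sqrt T)$. Therefore $|y-y_r|\ge K^2/10$ on $[T-1,T]$. Since $Ks_0\|u\|_{L^2_T}=O(KT^{3/2})$, the first inequality of Definition 3.1 holds strictly.

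Next, let $Z=\|h_r\|_{L^2_T}$. Then $Z^2=\frac29\sigma_1^2a(e^{2aT}-1)$, so $Z\ge K^2/(3\sqrt T)$. Using $\|h\|_{L^2(0,2T)}=O(1)$ and (4), we find
$$\begin{aligned}\epsilon^2&=\|h-h_r\|_{L^2_T}^2=Z^2+O(Z),\\R_T&=\|h(T+\cdot)-2h_r\|_{L^2_T}^2+O(1)=4Z^2+O(Z),\\D_T&=\tfrac23\sigma_1^2a(e^{aT}-2)^2=3Z^2+O(Z).\end{aligned}$$
By (2), $L_T=O(Z)$. Hence $K|L_T|<\epsilon^2<R_T$.

Finally, write $h=Ce^{At}B$ with the given pair $(A,B)$. The vectors $C$ for which $(A,C)$ is observable are dense. All quantities in Definition 3.1 are continuous functions of $h$, $\sigma_1$, $\phi(0)$ and $\phi(T)$. The strict inequalities therefore survive a small perturbation that makes $(A,B,C)$ minimal. This proves the claim with $c_M=\theta^2/6$. ∎

It remains to find $g$, $\tilde v$ and $\tilde w$. For this we use the classical Hermite formula for rational interpolation [9]. Define
$$\Theta_\beta(s)=\prod_j\frac{s-2\beta+\bar\lambda_j}{s-\lambda_j},\qquad\Gamma=\{z:|z-i\omega|=1,\ \operatorname{Re}z<0\}.$$
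Thus $\Theta_\beta(s)$ is the all-pass function of $A-\beta I$, evaluated at $s-\beta$.

**Lemma 3.4.** *Let $\omega\ge1$ and $0\le\beta\le4$. For $z\in\Gamma$, there is an $f_z\in\mathcal V+i\mathcal V$, continuous in $z$, with*
$$|||e^{zt}-f_z|||=O\Big(\frac{e^{2\beta T}}{|\operatorname{Re}z|\,|\Theta_\beta(z)|}\Big).$$
*Moreover, there are $\tilde v,\tilde w\in\mathcal V$ with $|||\tilde v-v|||+|||\tilde w-w|||=O(e^{2\beta T}/|\Theta_\beta(-1+i\omega)|)$. The constants are absolute.*

*Proof.* Let $\Phi(s)=\Theta_\beta(s)/(s-\beta-1-i\omega)$ and
$$f_z(t)=e^{zt}-\frac1{2\pi i}\int_{\operatorname{Re}s=\beta}\frac{\Phi(s)}{\Phi(z)}\frac{e^{st}}{s-z}\,ds,\qquad t\ge0.$$
We close the contour to the left. The residue at $z$ cancels $e^{zt}$, and the residues at the $\lambda_j$ belong to $\mathcal V+i\mathcal V$. If $z$ is an eigenvalue, then $1/\Phi(z)=0$ and $e^{zt}$ itself belongs to this space.

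For $s=\beta+i\omega+i\zeta$, we have $|\Phi(s)|=(1+\zeta^2)^{-1/2}$ and
$$|s-z|\ge\max\{|\operatorname{Re}z|,|\zeta|-1\}\ge\tfrac13|\operatorname{Re}z|\sqrt{1+\zeta^2}.$$
Also $|\Phi(z)|\ge|\Theta_\beta(z)|/6$. Lemma 3.2 gives the first claim. The second follows because $v$ and $w$ are imaginary parts of bounded multiples of $e^{(-1+i\omega)t}$. ∎

**Theorem 3.5.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $(A,B)$ be any controllable single-input pair with $A$ Hurwitz. Let $T=(1-\delta)\tau$, where $0<\delta<1$ and $\nu\delta^{3/2}\ge c_1$. Then there is a $C\in\mathbb R^{1\times n}$ such that $(A,B,C)$ is minimal and TLBT fails by the factor $\exp(c_0\nu\sqrt\delta)$.*

*Proof.* Put $\ell=\nu\delta^{3/2}/40$.

*Step 1: choice of scale and frequency.* We find $\gamma>0$, $\omega\ge\gamma$ and $\beta\in\{0,4\gamma\}$ such that
$$\gamma T\ge\frac{\nu\sqrt\delta}{40},\qquad\log|\Theta_\beta(z)|\ge(2\beta+\eta)T+\frac{\ell\eta}\gamma\tag{14}$$
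whenever $|z-i\omega|=\gamma$ and $\eta=-\operatorname{Re}z>0$.

If $T\ge\tau/10$, take $\beta=0$, $\gamma=\alpha\sqrt\delta/4$ and $\omega=\omega_0+\gamma$. Lemma 2.2(3) gives
$$\log|\Theta(z)|\ge\eta\tau\big(1-|z-i\omega_0|^2/\alpha^2\big)\ge\eta\tau(1-\delta/4)=\eta T+\tfrac3{16}\nu\delta^{3/2}\eta/\gamma,$$
so (14) holds.

If $T<\tau/10$, take $\beta=\nu/(10T)>\alpha$ and $\gamma=\beta/4$. The matrix $A-\beta I$ has decay rate $\alpha'=\alpha+\beta$. Its parameter $\nu'$ is at least $\nu$, because for all real $x$,
$$\frac{a_j+\beta}{(a_j+\beta)^2+x^2}\ge\frac\alpha{\alpha+\beta}\cdot\frac{a_j}{a_j^2+x^2}.$$
Let $\omega_0'\ge0$ maximize its group delay, and put $\omega=\omega_0'+\gamma$. Then $(\beta+\eta)/\alpha'\in[\frac12,\frac54]$ and $|\operatorname{Im}z-\omega_0'|\le\alpha'/2$. Lemma 2.2(3), applied to $A-\beta I$ at $z-\beta$, gives $\log|\Theta_\beta(z)|\ge\frac25\cdot\frac34\nu=0.3\nu$. The right-hand side of the second inequality in (14) is at most $\nu/5+\nu/40+\nu/40=\nu/4$. Thus (14) holds again.

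By (10), we may now assume $\gamma=1$, so that $T\ge\nu\sqrt\delta/40\ge\ell$. Lemma 3.4 and (14) yield
$$|||e^{zt}-f_z|||=O(\eta^{-1}e^{-\eta(T+\ell)}),\qquad|||\tilde v-v|||+|||\tilde w-w|||=O(e^{-\ell}).\tag{15}$$

*Step 2: a pulse at time $T$.* Consider
$$g_0(t)=\operatorname{Im}\int_{-1}^1(1-\zeta^2)e^{i(\omega+\zeta)(t-T)}d\zeta=\operatorname{Im}\Big(\frac1i\int_\Gamma\big(1+(z-i\omega)^2\big)e^{-zT}e^{zt}dz\Big),$$
where $\Gamma$ is oriented upwards and the second equality is Cauchy's theorem. By Lemma 3.2, $|||g_0|||=O(1)$. Moreover,
$$\int_0^\infty v(t)\sin((\omega+\zeta)t)\,dt=\frac{4\Omega(\omega+\zeta)}{(1+\zeta^2)(1+(2\omega+\zeta)^2)}.$$
This is nonnegative for $|\zeta|\le1$ and at least $\frac15$ for $0\le\zeta\le1$. Hence $\int_0^\infty g_0(T+t)v(t)\,dt\ge\frac2{15}$.

Define $g\in\mathcal V$ by replacing $e^{zt}$ with $f_z(t)$ in the contour integral. On $\Gamma$, we have $|1+(z-i\omega)^2|=2\eta$ and $|e^{-zT}|=e^{\eta T}$. So (15) gives
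$$|||g-g_0|||=O\Big(\int_0^\pi e^{-\ell\sin\varphi}d\varphi\Big)=O(1/\ell).$$
If $c_1$ is large enough, then $\rho\ge\frac1{10}$, condition (a) of Lemma 3.3 holds with an absolute constant $M$, and (b) and (c) hold as well. The lemma and $T\ge\nu\sqrt\delta/40$ complete the proof. ∎

**Remark.** Every spectrum of a real Hurwitz matrix occurs for a controllable single-input pair, for example in companion form. For real spectra with large $\nu$, Theorems 2.3 and 3.5 leave open only the window
$$1-(c_1/\nu)^{2/3}<T/\tau<1+4(\nu^{-1}\log\nu)^{2/3}.$$
Below it, TLBT can fail by a factor $\exp(c\nu^{2/3})$ with an absolute $c>0$. Above it, $q\le2/\nu$. For general spectra, the window shrinks to $T/\tau=1$ as $\nu/\log n\to\infty$.

## 4 Systems with a Prescribed Decay Rate

The discussion in [7] relates $T$ to the decay rate. We therefore consider the class $\mathcal S_n$ of minimal systems of order $n$ whose eigenvalues satisfy $\operatorname{Re}\lambda_j\le-1$. Other rates follow from (10). In this class, the transition can be resolved inside the window above.

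**Theorem 4.1.** *Fix $\xi>0$, and put*
$$T_n=2n+\xi\big(\tfrac12n\log^2n\big)^{1/3},\qquad\Xi=\tfrac23(1-\xi^{3/2}).$$
*The following statements hold as $n\to\infty$, with $o(1)$ depending only on $n$ and $\xi$.*

1. *All systems in $\mathcal S_n$ satisfy $\kappa T\le n^{\Xi+o(1)}$ for all $T\ge T_n$. If $\xi>1$, then consequently $T|R_T|\le o(1)s_r^2$ and $\|y-y_r\|_{L^2_T}\le(2+o(1))s_r\|u\|_{L^2_T}$ for all $r$ and $u$.*
2. *If $\xi<1$, then for every $0<T\le T_n$ there is a SISO system in $\mathcal S_n$ for which TLBT fails by the factor $\exp(n^{\Xi+o(1)})$.*

*Proof.* The class $\mathcal S_n$ is preserved by (10) with $\gamma\le1$, so it suffices to treat $T=T_n$ in both parts. Define $\eta>0$ by $T=2n/(1-\eta^2)$. Then $\eta=n^{-1/3+o(1)}$, and
$$X:=2n\eta^3\sim\tfrac12\xi^{3/2}\log n,\qquad S:=\eta T-2n\operatorname{artanh}\eta\sim\tfrac13\xi^{3/2}\log n.$$

*Part 1.* We use (8) with $b=2\operatorname{artanh}\eta$ and set $Y=2nb=n^{2/3+o(1)}$. If $d_j$ denotes the $j$th summand of $d$, Jensen's inequality gives $e^{bd}-1\le\frac1n\sum_j(e^{nbd_j}-1)$. In the $j$th integral, substitute $\omega=\operatorname{Im}\lambda_j+a_j\zeta$ and use $a_j(e^{x/a_j}-1)\le e^x-1$. This yields
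$$\int_{\mathbb R}(e^{b\,d(\omega)}-1)\,d\omega\le\int_{\mathbb R}\big(e^{Y/(1+\zeta^2)}-1\big)d\zeta=O(e^YY^{-1/2}).$$
For the last step, bound the integrand by $e^{Y-Y\zeta^2/2}$ on $|\zeta|\le1$ and by $Ye^{Y/2}/(1+\zeta^2)$ elsewhere. Hence
$$k(t)=O\big(Y^{-1/2}e^{-2S}e^{-2\eta(t-T)}\big),\qquad t\ge T.$$
Thus $Tk(T)\le n^{\Xi+o(1)}$ and $\int_T^\infty k\to0$. The claims follow from (6), its dual, (3) and Lemma 2.1.

*Part 2.* Let $A$ be a single Jordan block with eigenvalue $-1$, and let $(A,B)$ be controllable. We apply (10) with $\gamma=\eta$. The new terminal time is $T'=\eta T=n^{2/3+o(1)}$, and the new all-pass function is $\Theta(s)=(-1)^ne^{-2n\operatorname{artanh}(\eta s)}$.

Take $\omega=1$ and $\beta=0$. Lemma 2.2(3) gives $\log|\Theta(-1+i)|\ge T'/2$ for large $n$. Lemma 3.4 therefore provides $\tilde v,\tilde w$ with errors $O(e^{-T'/2})$. We choose
$$g(t)=\frac{(-1)^n}{2\pi i}\int_{\operatorname{Re}s=0}\frac{\Theta(s)e^{st}}{(1-s)^2}\,ds.$$
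This function belongs to $\mathcal V$ by the residue theorem, and $|||g|||=O(1)$ by Lemma 3.2. Moving the contour to $s=-1+i\zeta$ gives
$$g(T'+t)=\frac{e^{-S-t}}{2\pi}\int_{\mathbb R}\frac{e^{f(\zeta)+i\zeta t}}{(2-i\zeta)^2}\,d\zeta,\qquad f(\zeta)=S+sT'-2n\operatorname{artanh}(\eta s).$$
Here $f(0)=f'(0)=0$ and $f''(\zeta)=2Xs/(1-\eta^2s^2)^2$. Since $X\to\infty$, we have $f(\zeta/\sqrt X)\to-\zeta^2$ pointwise. By (5) and $\operatorname{artanh}'\ge1$, for large $n$,
$$\operatorname{Re}f(\zeta)\le-\frac{X\zeta^2}{(1+\eta^2)(1+\eta^2+\eta^2\zeta^2)}\le-\frac X2\min\{\zeta^2,1\}.$$
The range $|\zeta|>1$ contributes $O(e^{-X/2})$ to the integral. On $|\zeta|\le1$, we rescale by $\sqrt X$ and use dominated convergence. It follows that $\sqrt X$ times the integral is uniformly bounded and tends to $\sqrt\pi/4$ for each $t\ge0$. Therefore
$$\sqrt X\,e^Sg(T'+t)\longrightarrow\frac{e^{-t}}{8\sqrt\pi}\quad\text{in }L^2(0,\infty).$$
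Since $\int_0^\infty e^{-t}v(t)\,dt=2\sqrt2/5>0$, both $\rho$ and $\|g\|_{L^2(T',2T')}$ are asymptotic to positive multiples of $e^{-S}/\sqrt X$. In particular, $\rho^2T'=n^{\Xi+o(1)}$ with $\Xi>0$. All hypotheses of Lemma 3.3 hold for large $n$ with an absolute $M$, and the claim follows. ∎

**Remark.** For $0<\xi<1$ and $T=T_n$, the two parts match. The supremum of $\|y-y_r\|_{L^2_T}/(s_r\|u\|_{L^2_T})$ over $\mathcal S_n$, $r$ and $u$ equals $\exp(n^{\Xi+o(1)})$.

## 5 Practical Considerations

For a real spectrum, $\tau=-2\operatorname{tr}(A^{-1})$. The condition of Theorem 2.3 can thus be checked before any Gramian is computed. Its proof also remains valid if $\tau$ is replaced throughout by an upper bound.

As a first example, take $A=-\pi^2\operatorname{diag}(1,4,\dots,n^2)$, the modal discretization of heat flow in a rod. We may use $\tau=\frac13$ and $\nu=\pi^2/3$. For $T=2$, we get $\delta=5$ and $q<0.02$. Hence $\|y-y_r\|_{L^2_T}\le2.04\,s_r\|u\|_{L^2_T}$ for all $n$, all $r$ and all minimal choices of $B$ and $C$.

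As a second example, take a symmetric $A$ with $n$ distinct eigenvalues in $[-2,-1]$. Then $\tau\ge n$ and $\nu\ge n$. At $T=n/2$, we have $\|e^{AT}\|_2\le e^{-n/2}$. Nevertheless, for large $n$, Theorem 3.5 gives failure by a factor exponential in $n$. This is consistent with the decay estimates in [7]. Their prefactors refer to balanced coordinates and depend on the system, and $P_r$ grows exponentially once $A_{11}$ is unstable.

The lower bounds are worst-case statements. The vector $C$ depends on $A$, $B$ and $T$, and it may be very large in the original coordinates. We make no claim that TLBT fails for a particular benchmark, or under the additional constraint $A=A^\top$, $C=B^\top$. Evaluating $\epsilon$ as proposed in [7] detects the failure, whereas the size of the truncated singular values does not.

## 6 Conclusion

We have identified the terminal time from which the remainder in the $\mathcal H_2$-type bound can be neglected for all systems with a given spectrum. It is asymptotic to the peak group delay $\tau$ if $\nu\to\infty$ for real spectra, or if $\nu/\log n\to\infty$ in general. Below the transition, the error of first-order TLBT can exceed the sum of all time-limited singular values by an exponential factor. Above it, these values agree with the Hankel singular values up to a small relative error. Outside the transition window, the spectrum therefore certifies the usual truncation criterion only when the time restriction has almost no effect on the singular values.

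## References

[1] T. Erdélyi. Inequalities for exponential sums. arXiv:1602.02315, 2016.

[2] W. Gawronski and J. Juang. Model reduction in limited time and frequency intervals. *Int. J. Syst. Sci.*, 21(2):349–376, 1990.

[3] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control*, 39(6):1115–1193, 1984.

[4] P. Kürschner. Balanced truncation model order reduction in limited time intervals for large systems. *Adv. Comput. Math.*, 2018. arXiv:1707.02839.

[5] B. C. Moore. Principal component analysis in linear systems: controllability, observability, and model reduction. *IEEE Trans. Autom. Control*, 26:17–32, 1981.

[6] M. Redmann. An $L^2_T$-error bound for time-limited balanced truncation. arXiv:1907.05478, 2019.

[7] M. Redmann and P. Kürschner. An $\mathcal H_2$-type error bound for time-limited balanced truncation. arXiv:1710.07572, 2017. Journal version: An output error bound for time-limited balanced truncation, *Syst. Control Lett.*, 121:1–6, 2018. Theorem numbers refer to the preprint.

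[8] Ú. F. Stefánsson. On the smallest and largest zeros of Müntz–Legendre polynomials. *Canad. Math. Bull.*, 56, 2013.

[9] J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, 1935.
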